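# Device Scheduling in Non-Coherent Over-the-Air Federated Learning: Sharp Limits on Noise Cancellation Near a Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-coherent over-the-air federated learning (NCAirFL) converges at rate $O(1/\sqrt T)$ under uniform device selection, and state-dependent scheduling has been proposed to speed it up. We determine how much of the channel-induced error a scheduler can remove at small learning rates. We assume independent Rayleigh subcarriers and smooth losses whose average has a single, non-degenerate stationary point, where the $n$ local gradients are affinely independent. The scheduler may know the losses and the whole past. It may not see the current mini-batches, and it must satisfy a weak moment condition.

On every such instance, scheduling removes from the average squared gradient norm at most the equivalent of the $n(n-1)/2$ leading Hessian directions. With full batches, one local step and a fair dither, it also cannot lower the injected noise below $2/3$ of its full-participation value. For the training loss, each controllable direction removes at most $3+\frac{\ln\chi}{2\pi}$ noise directions, where $\chi$ is the Hessian condition number. Explicit full-batch examples, started at the minimizer, show that the count $n(n-1)/2$ is exact for even $n\ge4$, and that the constants $2/3$ and $1/(2\pi)$ are optimal as $n\to\infty$.

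## I. Introduction

Over-the-air federated learning lets many devices share an uplink by adding their waveforms. Non-coherent designs add energies instead of amplitudes, so they need no instantaneous channel state information. The price is multiplicative noise, which persists at high signal-to-noise ratio (SNR) and with many devices.

The NCAirFL protocol of Wen et al. [1] combines a shared binary dither, square-law detection and error feedback. Its $O(1/\sqrt T)$ guarantee assumes uniform selection. The authors then select devices and power from per-round norm reports, aiming to reduce interference and avoid weak links, and leave the analysis of state-dependent selection open. We ask how far such policies can improve the noise term of the guarantee.

A variance calculation does not settle this question, because a scheduler that watches the model is a feedback controller. It can select devices whose gradients oppose noise that has already entered. It can also use the order of its selections to move in directions in which no gradient points. We bound both effects and construct policies that meet the bounds.

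### A. Related Works

Convergence upper bounds for non-coherent learning appear in [1]–[3], and [4] computes the one-shot variance of energy-based aggregation. Learning-aware schedulers such as [1], [5], [6] optimize surrogates derived from convergence or descent bounds. These results do not limit what other schedulers could achieve.

The closest converses concern data ordering in stochastic gradient descent (SGD). Good permutations accelerate SGD [7], [8], and [7], [9] give lower bounds for arbitrary permutations on specially constructed instances. The noise there comes from the ordering itself. Here it comes from the channel, schedules need not be permutations, and the converse has an explicit constant on every instance satisfying our assumptions.

Several of our tools are known:

- Order effects in training are described by Lie brackets [10], [11].
- Our first example embeds Brockett's nonholonomic integrator [12] and steers it with closed loops, as in [13].
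- We use the virtual iterate of error-feedback analysis [1], [14] and a drift–noise balance of the kind studied in [15].
- The training-loss bound uses a Riccati solution of the cheap-control type [16]. Its logarithm reflects the known spectral decay of solutions to low-rank Lyapunov equations [17].

### B. Contributions

Under Assumptions 1–4 below, we obtain three results.

1. We lower-bound the injected noise for every policy whose error is of the order of the learning rate. Such a policy must select all devices equally often, so it cannot avoid a weak link.
2. We bound how much of this noise feedback can cancel, for both the gradient norm and the training loss. For $d\ge n$ and a non-stationary start, no policy with a vanishing learning rate beats the rate $1/\sqrt T$.
3. For full batches, one local step, a fair dither and a start at the minimizer, we compute the exact error constant of full participation. We also construct instances and policies showing that the converse is sharp.

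## II. System Model

### A. Learning Protocol

There are $n\ge2$ devices, and the objective is $f=\frac1n\sum_i f_i$ on $\mathbb R^d$. In round $t$, the server chooses a set $\mathcal I_t$ of fixed size $s$ and a power scaling $\rho_t>0$. We omit $t$ when it is clear. A subscript $\mathcal I$ denotes the average over $i\in\mathcal I$.

Each active device takes $Q$ SGD steps from $\theta_t$ with learning rate $\eta$ and obtains the innovation $\Delta_i$. A fresh shared dither $\phi\in\{\pm1\}^d$ has independent entries, each equal to $1$ with probability $p\in(0,1)$. Active devices compute
$$g_{ij}=\max\{\phi_j(m_{ij}+\Delta_{ij}),0\},\qquad m_i\leftarrow m_i+\Delta_i-\phi\odot g_i. \tag{1}$$
The memories $m_i$ start at zero, and inactive devices keep theirs unchanged.

### B. Communication Model

Device $i$ has large-scale gain $\kappa_i$ and sends $\sqrt{\rho g_{ij}/(\kappa_i\eta)}$ on subcarrier $j$. Fading is Rayleigh and independent across devices, subcarriers and rounds. The receiver noise has power $\sigma^2>0$. The server receives $y_j$ and adds $\eta\phi_j(|y_j|^2-\sigma^2)/(s\rho)$ to coordinate $j$ of the model.

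Define
$$S_j=\frac1{s\eta}\sum_{i\in\mathcal I}g_{ij},\qquad c=\frac{\sigma^2}{s\rho},\qquad \tilde\theta=\theta+\frac1s\sum_{i=1}^n m_i .$$
Since $|y_j|^2$ is conditionally exponential, the virtual iterate $\tilde\theta$ satisfies
$$\tilde\theta_{t+1}=\tilde\theta_t+\Delta_{\mathcal I}+\eta\zeta_t,\qquad \zeta_{t,j}=\phi_j(S_j+c)(\mathsf E_j-1), \tag{2}$$
where the $\mathsf E_j$ are fresh independent exponential variables of mean one.

### C. Scheduling Policies

A *policy* chooses $(\mathcal I_t,\rho_t)$ using the losses, the entire past, the memories, the current dither and private randomness. It does not see the current mini-batches, fading or receiver noise. With full batches, it therefore knows every current update, including both norm reports of [1].

The expected power of an active device, given $(\mathcal I_t,\rho_t)$, must be at most $P_i$ per subcarrier. With the SNR $\gamma_i=\kappa_iP_i/\sigma^2$, this reads
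$$\mathbb E\big[\|g_i\|_1\mid\mathcal I,\rho\big]\le s\eta d\gamma_i c\qquad(i\in\mathcal I). \tag{3}$$
The power constraint of [1] implies (3).

Write $\langle Y\rangle=\frac1T\sum_{t<T}\mathbb EY_t$. We study the metric of [1] and the excess training loss:
$$\mathcal G_T=\langle\|\nabla f(\theta)\|^2\rangle,\qquad \mathcal L_T=\langle f(\theta)-\min f\rangle .$$
Limits are taken as $T\to\infty$ and $\eta\to0$, with the instance fixed. The policy may depend on $T$.

## III. Converse Analysis

**Assumption 1 (Smoothness).** Each $f_i$ is $C^3$ with bounded derivatives of orders one to three. Stochastic gradients are unbiased and have norm at most $G$.

**Assumption 2 (Single stationary point).** The function $f$ is minimized at $0$, and $\|\nabla f(\theta)\|\ge c_0\min\{1,\|\theta\|\}$ for some $c_0>0$.

**Assumption 3 (Generic heterogeneity).** The vectors $b_i=\nabla f_i(0)$, $i<n$, are linearly independent.

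**Assumption 4 (Regular policy).** The variables $R_t=1+c_t+\sum_i\|m_{i,t}\|/\eta$ satisfy $\max_{t<T}\mathbb ER_t^4=o(1/\eta)$.

No convexity is assumed. Assumption 4 holds whenever selection ignores the current dither, $c_t$ is bounded and $\eta\ln^4T\to0$. Indeed, each selection then clears a given memory entry with probability at least $\min\{p,1-p\}$, so a union bound gives $\mathbb ER_t^4=O(\ln^4T)$. For policies that read the dither, it is an additional restriction.

Let $H=\nabla^2f(0)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $\chi=\lambda_1/\lambda_d$. Define
$$a_j=\frac1n\sum_i|b_{ij}|,\qquad c_\star=\max_i\frac{\|b_i\|_1}{nd\gamma_i},\qquad D=\operatorname{diag}\big((a_j+c_\star)^2\big).$$
With $E_i=\nabla^2f_i(0)-H$, define the *control space*
$$\mathcal C=\operatorname{span}\{b_i,\ E_ib_l-E_lb_i:\ i,l<n\}.$$
Its second family of generators consists of the Lie brackets of the fields $\nabla(f_i-f)$ at $0$. Counting generators gives
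$$q:=\dim\mathcal C\le(n-1)+\binom{n-1}2=\binom n2=:N .$$

We first bound the noise that enters the model.

**Lemma III.1 (Injected noise).** Suppose that Assumptions 1–4 hold, $\liminf\eta^2T>0$ and $\mathcal G_T=O(\eta)$. Then, for all $i$ and $j$,
$$\langle\mathbf 1\{i\in\mathcal I\}\rangle\to s/n,\qquad \liminf\,\langle(S_j+c)^2\rangle\ge Q^2D_{jj}.$$

*Proof:* See Appendix A.

The next lemma converts injected noise into error.

**Lemma III.2 (Test function).** Suppose that Assumptions 1–4 hold and $\liminf\eta^2T>0$. Let $\Psi$ be $\|\nabla f\|^2$ or $f-f(0)$. Let $W\ge0$ be a polynomial with $W(0)=0$ and $\nabla^2W(0)=X$ such that, near $0$,
$$\nabla W(\theta)^\top\nabla f_i(\theta)\le\Psi(\theta)+O(\|\theta\|^3)\quad\text{for every } i.$$
Then $\liminf\langle\Psi(\theta)\rangle/\eta\ge\frac Q2\operatorname{tr}(XD)$.

*Proof:* See Appendix B.

We can now state the main result.

**Proposition III.1 (Limit of scheduling).** Suppose that Assumptions 1–4 hold and $\liminf\eta^2T>0$. For every $s$, $p$ and initial point,
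$$\liminf\frac{\mathcal G_T}{\eta}\ \ge\ \frac Q2\Big[\underbrace{\operatorname{tr}(HD)}_{\text{injected noise}}-\underbrace{\|D\|\sum_{j\le q}\lambda_j}_{\text{cancellation}}\Big], \tag{4}$$
$$\liminf\frac{\mathcal L_T}{\eta}\ \ge\ \frac Q4\Big[\operatorname{tr}D-\|D\|\,q\Big(3+\frac{\ln\chi}{2\pi}\Big)\Big]. \tag{5}$$

*Proof:* See Appendix C.

The condition on $\eta$ includes the tuning $\eta\propto1/\sqrt T$ of [1]. The participation ratio does not appear in either bound, and the worst link enters through $c_\star$ whatever the schedule. Only first brackets enter $\mathcal C$, even when iterated brackets span $\mathbb R^d$.

**Corollary III.2 (Rate).** Suppose that Assumptions 1–4 hold, $d\ge n$ and $\theta_0\ne0$. For every choice of $\eta=\eta_T\to0$, we have $\liminf\sqrt T\,\mathcal G_T>0$.

*Proof:* See Appendix C.

## IV. Policies That Attain the Bounds

Throughout this section, batches are full, $Q=1$, $p=1/2$, $\eta=T^{-1/2}$ and $\theta_0=0$. Starting at the minimizer removes the initialization error and isolates the noise term.

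### A. Full Participation

**Proposition IV.1 (Baseline).** Under Assumptions 1–3, the choice $s=n$ with a suitable constant $c=c_\star+o(1)$ satisfies (3) and Assumption 4. It achieves
$$\frac{\mathcal G_T}\eta\to\frac12\operatorname{tr}(HD_{\rm full}),\qquad \frac{\mathcal L_T}\eta\to\frac14\operatorname{tr}D_{\rm full},\qquad D_{\rm full}=D+\tfrac12\operatorname{diag}(a_j^2).$$

*Proof:* See Appendix E.

The extra term arises because the shared dither makes devices empty their memories at the same time. Since $D\succeq\frac23D_{\rm full}$, scheduling can remove at most one third of the injected noise.

For example, take $n=20$ as in [1] and suppose that $D$ is a multiple of the identity. If the top $190$ eigenvalues carry a fraction $x<1$ of $\operatorname{tr}H$, no regular policy improves the constant of $\mathcal G_T$ over full participation by more than a factor $3/(2(1-x))$.

### B. State-Dependent Selection

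Let $n\ge4$ be even, let $1\le s<n$, and put
$$\gamma=\min_i\gamma_i,\qquad \nu=\Big(\sqrt{1+\tfrac2s+\tfrac s{2n}}+\tfrac1{s\gamma}\Big)^2 .$$
For $s=\lceil\sqrt n\rceil$ and $\gamma$ bounded below, $\nu=1+O(n^{-1/2})$. The instances below satisfy Assumptions 1–3 and have $b_i\in\{\pm1\}^d$, so $D=(1+\frac1{n\gamma})^2I$. The policies satisfy (3) and Assumption 4.

**Proposition IV.2 (Gradient norm).** For every $d\ge N$, every spectrum $\lambda_1\ge\dots\ge\lambda_d>0$ and every $\varepsilon>0$, there are an instance with this spectrum and a policy such that
$$\limsup\frac{\mathcal G_T}\eta\le\frac\nu2\sum_{j>N}\lambda_j+\varepsilon .$$

*Proof:* See Appendix G.

On these instances, (4) gives the lower bound $\frac12\sum_{j>N}\lambda_j$, while full participation yields at least $\frac34\sum_{j\ge1}\lambda_j$. Thus the factor $2/3$ and the removal of $N$ eigenvalues are attained together as $n$ grows.

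The threshold is exact for each even $n\ge4$. When $d=N$, the gain from scheduling is unbounded over instances with given $H$ and $b_i$. When $d=N+1$, it is bounded by (4).

**Proposition IV.3 (Training loss).** For every $\chi_0>1$ there is an integer $m_0$, depending only on $\chi_0$, with the following property. For every $d\ge(n-1)m_0$, there are an instance with $q=n-1$ and $\chi\le\chi_0$, and a policy, such that
$$\limsup\frac{\mathcal L_T}\eta\le\frac\nu4\Big(d-q\,\frac{\ln\chi_0}{2\pi}\Big).$$

*Proof:* See Appendix H.

Taking $\chi_0$ large, $d=(n-1)m_0$ and $n\to\infty$ shows that the coefficient $1/(2\pi)$ in (5) cannot be reduced.

**Remark IV.1.** These policies know the instance and read the memories, so they serve to establish sharpness rather than as practical algorithms. In Proposition IV.2, the local losses are non-convex and their smoothness constant grows as $\varepsilon\to0$.

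**Remark IV.2.** Proposition III.1 concerns the noise term and does not quantify gains in the initialization term. It also excludes selection based on the current mini-batch. It therefore does not contradict the early-round speedups reported in [1], and we make no convergence claim for Algorithm 2 of [1].

## V. Conclusion

Under Assumptions 1–4 and at small learning rates, scheduling has two limited effects on the channel error of NCAirFL. It can reduce the injected noise, by at most one third relative to the baseline of Section IV. It can also cancel noise through a control space of dimension at most $n(n-1)/2$, and the resulting bounds are sharp. When this space is small relative to the Hessian spectrum, a large reduction of the noise term requires changing more than the schedule.

## Appendix

### A. Proof of Lemma III.1

Put $\varrho=\min\{1,\|\tilde\theta\|\}$ and $\delta_t=\tilde\theta_{t+1}-\tilde\theta_t$. We have $\|\tilde\theta-\theta\|\le\eta R$ and $S_j=O(R)$. Assumptions 2 and 4 then give $\langle\varrho^2\rangle=O(\eta)$. By Cauchy–Schwarz and Assumption 4,
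$$\langle\varrho R^2\rangle\to0,\qquad \eta\langle R^3\rangle\to0. \tag{6}$$

Let $\mathbb E'$ denote expectation given the policy's information and decision. Local iterates stay within $\eta QG$ of $\theta$, and the current mini-batches are unseen. Hence
$$\mathbb E'\Delta_i=-\eta Q\nabla f_i(\tilde\theta)+O(\eta^2R),\qquad \mathbb E'\|\delta\|^k=O(\eta^kR^k)\quad(k\le3). \tag{7}$$

Take a smooth, compactly supported map $F:\mathbb R^d\to\mathbb R^d$ that equals the identity near $0$. Then
$$F(\tilde\theta+\delta)-F(\tilde\theta)=\delta+O(\varrho\|\delta\|+\|\delta\|^2).$$
Sum over $t$, use $\nabla f_i(\tilde\theta)=b_i+O(\varrho)$, and divide by $\eta T$. This gives
$$\langle b_{\mathcal I}\rangle=O\big(1/(\eta T)+\langle\varrho R\rangle+\eta\langle R^2\rangle\big)\to0 .$$
Up to scaling, the only linear relation among the $b_i$ is $\sum_ib_i=0$. The selection frequencies sum to $s$, so each tends to $s/n$.

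Write $\mathbf 1_i=\mathbf 1\{i\in\mathcal I\}$. Summing (1) over time gives
$$\langle\mathbf 1_i\phi_jg_{ij}\rangle=\langle\mathbf 1_i\Delta_{ij}\rangle-\mathbb Em_{ij,T}/T=-\eta Q\tfrac sn b_{ij}+o(\eta).$$
Since $g_{ij}\ge0$, it follows that $\langle\mathbf 1_ig_{ij}\rangle/(s\eta)\ge Q|b_{ij}|/n-o(1)$.

Summing this over $i$ gives $\langle S_j\rangle\ge Qa_j-o(1)$. Summing it over $j$ and using (3) gives $\langle c\rangle\ge Qc_\star-o(1)$. Jensen's inequality completes the proof. ∎

### B. Proof of Lemma III.2

We may assume that the lower limit is finite and pass to a subsequence attaining it. Let $L$ bound all local Hessians. Since $\|\nabla f\|^2\le2L(f-f(0))$, we have $\mathcal G_T=O(\eta)$, so Lemma III.1, (6) and (7) apply. Also, $\Psi$ is at least a constant times $\min\{1,\|\theta\|^2\}$.

Fix $\epsilon>0$ and a ball around $0$ on which $\nabla W^\top\nabla f_i\le(1+\epsilon)\Psi$ for all $i$. Let $\psi$ be a smooth cutoff with values in $[0,1]$, supported in this ball and equal to $1$ near $0$. For $h>0$, put
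$$V=\psi\,h\,(1-e^{-W/h}).$$
Then $0\le V\le h$, $\nabla V(0)=0$ and $\nabla^2V(0)=X$. Moreover,
$$\nabla V=\psi e^{-W/h}\nabla W+h(1-e^{-W/h})\nabla\psi .$$
On the support of $\nabla\psi$, the function $\Psi$ is bounded away from zero. Hence, for small $h$, we have $\nabla V^\top\nabla f_i\le(1+2\epsilon)\Psi$ everywhere.

Expand $V(\tilde\theta+\delta)$ to second order, using (7), $\nabla V(\tilde\theta)=O(\varrho)$ and $\nabla^2V(\tilde\theta)=X+O(\varrho)$. By (2) and $X\succeq0$,
$$\mathbb E\,\delta^\top X\delta\ge\eta^2\sum_jX_{jj}\,\mathbb E(S_j+c)^2 .$$
Averaging over $t$ therefore gives
$$\frac hT\ge-(1+2\epsilon)\eta Q\langle\Psi(\tilde\theta)\rangle+\frac{\eta^2}2\sum_jX_{jj}\langle(S_j+c)^2\rangle-O\big(\eta^2\langle\varrho R^2\rangle+\eta^3\langle R^3\rangle\big).$$
The last term is $o(\eta^2)$ by (6). In addition, $|\Psi(\tilde\theta)-\Psi(\theta)|=O(\eta\varrho R+\eta^2R^2)$, whose average is $o(\eta)$.

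Divide by $\eta^2$ and apply Lemma III.1. Since $1/(\eta^2T)$ is bounded, letting $h\to0$ and then $\epsilon\to0$ proves the claim. ∎

### C. Proofs of Proposition III.1 and Corollary III.2

**Step 1: A test function that is insensitive to selection.** Let $X\succeq0$ vanish on $\mathcal C$. Choose linear functionals $\ell_i$ with $\ell_i(b_l)=\mathbf 1\{i=l\}$ for $i,l<n$. Put
$$\Phi(\theta)=\theta-\sum_{i<n}\ell_i(\theta)E_i\theta+\frac12\sum_{i,l<n}\ell_i(\theta)\ell_l(\theta)E_ib_l,\qquad W=\tfrac12\Phi^\top X\Phi .$$
For $i<n$, the Jacobian $\Phi'$ satisfies
$$\Phi'(\theta)b_i=b_i-E_i\theta+\frac12\sum_{l<n}\ell_l(\theta)(E_ib_l-E_lb_i).$$
Thus $X\Phi'(\theta)b_i=-XE_i\theta$. This also holds for $i=n$, because $\sum_ib_i=0$ and $\sum_iE_i=0$.

Since $\nabla f_i(\theta)=b_i+(H+E_i)\theta+O(\|\theta\|^2)$, we obtain
$$\nabla W^\top\nabla f_i=\theta^\top XH\theta+O(\|\theta\|^3)\quad\text{for every } i. \tag{8}$$
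It remains to choose $X$. Both bounds are trivial if $q=d$. Otherwise, let the columns of $U$ be an orthonormal basis of $\mathcal C^\perp$.

**Step 2: Proof of (4).** Take $X=U(U^\top H^{-2}U)^{-1/2}U^\top$. Then $XH^{-2}X=UU^\top$, so $\|XH^{-1}\|\le1$. Consequently $\theta^\top XH\theta\le\|H\theta\|^2$, and Lemma III.2 applies with $\Psi=\|\nabla f\|^2$.

We also have $X^2\preceq H^2$, and hence $X\preceq H$ by operator monotonicity of the square root. By Cauchy interlacing, the $j$th smallest eigenvalue of $U^\top H^{-2}U$ is at most $\lambda_{j+q}^{-2}$. Therefore $\operatorname{tr}X\ge\sum_{j>q}\lambda_j$, and
$$\operatorname{tr}\big((H-X)D\big)\le\|D\|\operatorname{tr}(H-X)\le\|D\|\sum_{j\le q}\lambda_j .$$

**Step 3: The matrix for (5).** Put $F_\pm=H^{\pm1/2}U$ and $B_\pm=F_\pm^\top F_\pm$. Let $\Gamma$ be the positive definite solution of $\Gamma B_+\Gamma=B_-^{-1}$. Define
$$Z=2(I+\Gamma^{-1})^{-1},\qquad M=F_+ZF_-^\top+F_-ZF_+^\top,\qquad F_0=F_++F_-\Gamma B_+ .$$
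Since $F_+^\top F_-=I$, we have $F_-^\top F_0=2Z^{-1}$ and $F_+^\top F_0=2Z^{-1}\Gamma B_+$. Hence $F_0$ has rank $d-q$ and $MF_0=2F_0$.

The quadratic form of $M$ vanishes on $\ker F_-^\top$, which has dimension $q$. So $M$ has at most $d-q$ positive eigenvalues, and they all equal $2$. It follows that $Y=I-UZU^\top$ satisfies $Y\preceq I$ and
$$HY+YH=H^{1/2}(2I-M)H^{1/2}\succeq0,$$
where the right side has rank $q$. The Lyapunov equation also gives $Y\succeq0$.

Now $X=\frac12(I-Y)$ vanishes on $\mathcal C$ and satisfies $\theta^\top XH\theta\le\frac12\theta^\top H\theta$. By (8) and Lemma III.2,
$$\liminf\mathcal L_T/\eta\ge\tfrac Q4\big(\operatorname{tr}D-\|D\|\operatorname{tr}Y\big).$$

**Step 4: The trace of $Y$.** Let $k(x)=\operatorname{sech}(x/2)$ and $x_j=\ln(\lambda_j/\lambda_d)$. Then
$$k_{jl}:=k(x_j-x_l)=\frac{2\sqrt{\lambda_j\lambda_l}}{\lambda_j+\lambda_l}.$$
The kernel $k$ is positive semidefinite, being the Gram kernel of the functions $\sqrt{2\lambda}e^{-\lambda t}$ on $t>0$.

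In an eigenbasis of $H$, Step 3 gives $Y_{jl}=k_{jl}w_j^\top w_l$ for some $w_j\in\mathbb R^q$. Put $\tau=\operatorname{tr}Y=\sum_j\|w_j\|^2$. Then
$$\frac1q\sum_{j,l}k_{jl}\|w_j\|^2\|w_l\|^2\le\sum_{j,l}k_{jl}(w_j^\top w_l)^2\le\tau. \tag{9}$$
The first inequality holds because $(w_j^\top w_l)^2-\|w_j\|^2\|w_l\|^2/q$ is the Gram matrix of the traceless parts of the matrices $w_jw_j^\top$. The second follows by testing $Y\preceq I$ on the columns of the matrix with rows $w_j$.

Let $\ell=\ln\chi$. Let $\mu$ be the measure $dx/(2\pi)$ on $[0,\ell]$ plus mass $1/2$ at each endpoint. For $x\ge0$,
$$\frac1{2\pi}\int_x^\infty k=\frac1\pi\arcsin k(x)\le\frac12k(x).$$
Thus, on $[0,\ell]$,
$$1\le(k*\mu)(x)\le1+\tfrac12k(x)+\tfrac12k(\ell-x)\le2 .$$
Integrating the middle bound against $\mu$ gives $\int(k*\mu)\,d\mu\le3+\ell/(2\pi)$.

Cauchy–Schwarz for the kernel $k$, together with (9), now yields
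$$\tau^2\le\Big(\sum_j\|w_j\|^2(k*\mu)(x_j)\Big)^2\le q\tau\Big(3+\frac\ell{2\pi}\Big).$$
This proves (5).

**Step 5: Proof of the corollary.** By passing to subsequences, it suffices to treat two cases.

Suppose first that $\liminf\eta^2T>0$. Let $P\ne0$ be the orthogonal projector onto $\{b_i\}^\perp$, and put $W=\lambda_d^2\|P\theta\|^2/(2L)$. Then $\nabla W^\top\nabla f_i\le\lambda_d^2\|\theta\|^2\le\|H\theta\|^2$. Since $D\succ0$, Lemma III.2 gives $\mathcal G_T=\Omega(\eta)=\Omega(T^{-1/2})$.

Suppose instead that $\eta^2T\to0$. Consider rounds $t<T$ with $t\le\|\theta_0\|/(2\eta QG)$. In these rounds, the innovations in (2) move $\tilde\theta$ by at most $\|\theta_0\|/2$ in total. The accumulated channel noise and $\tilde\theta_t-\theta_t$ have second moments $O(\eta\max_t\mathbb ER_t^2)=o(1)$. Hence $\mathbb E\|\nabla f(\theta_t)\|^2$ is bounded below in these rounds, and $\mathcal G_T=\Omega(\min\{1,1/(\eta T)\})=\Omega(T^{-1/2})$. ∎

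### D. Estimates Common to Section IV

Fix $\alpha\in(0,1/2]$ and put $\beta=(1+\alpha)/(1-\alpha)$. Each policy below uses a constant $c$. It draws $\mathcal I_t$ independently of the current dither, with conditional probabilities within a factor $1\pm\alpha$ of uniform.

Let $A_{ij}$ count the selections of device $i$ since $m_{ij}$ was last zero. This counter resets with conditional probability at least $s/(4n)$ in each round. Hence all moments of $A_{ij}$ and $R_t$ are uniformly bounded, and Assumption 4 holds.

With $\mathbb E_t$ denoting expectation given the past, write (2) as
$$\tilde\theta_{t+1}=\tilde\theta_t-\eta\,\mathbb E_t\nabla f_{\mathcal I}(\theta_t)+\eta\xi_t .$$
The $\xi_t$ are martingale differences. Burkholder's inequality gives, for $k\ge2$,
$$\mathbb E\Big\|\sum_{u=t'}^{t-1}\xi_u\Big\|^k\le C_k(t-t')^{k/2}, \tag{10}$$
where $C_k$ depends only on $k,n,d,G$ and an upper bound on $c$.

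**Good event.** Put $K=\eta^{-1/100}$. Let $\mathcal E$ be the event that, up to time $T$, all counters are at most $K$ and every sum in (10) has norm at most $K\sqrt{t-t'}$. By Markov's inequality and a union bound, $\Pr(\mathcal E^c)$ is smaller than every power of $\eta$.

Every variable below has second moment bounded by a power of $1/\eta$, so $\mathcal E^c$ contributes negligibly to all expectations. Pathwise estimates are understood to hold on $\mathcal E$. In particular, $\|\tilde\theta-\theta\|=O(\eta K)$.

**Stable recursions.** Suppose that $x_0=0$ and $x_{u+1}=Bx_u+\eta\Pi\xi_u+r_u$, where $\Pi$ is a fixed linear map. Suppose also that $\|B\|\le1-c'\tau$ and $\|I-B\|=O(\tau)$ in a fixed norm, with $c'>0$. Then
$$\|x_t\|=O\Big(\eta K\tau^{-1/2}+\tau^{-1}\max_{u<t}\|r_u\|\Big). \tag{11}$$
To see this, put $\Sigma_k=\Pi\sum_{u=t-k}^{t-1}\xi_u=O(K\sqrt k)$. Summation by parts writes the noise contribution as $\eta B^{t-1}\Sigma_t+\eta\sum_{k=1}^{t-1}B^{k-1}(I-B)\Sigma_k$.

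For each policy we will verify that
$$\max_{t\le T}\|\tilde\theta_t\|=O(K\sqrt\eta). \tag{12}$$
This bound has two consequences.

**Transmitted values.** Under (12), $\Delta_{ij}=-\eta(b_{ij}+O(K\sqrt\eta))$. Therefore
$$g_{ij}=\eta|b_{ij}|(1+A_{ij})\mathbf 1\{\phi_jb_{ij}<0\}+o(\eta). \tag{13}$$
If $b_{ij}\ne0$, a selection resets $A_{ij}$ when $\phi_jb_{ij}<0$ and increments it otherwise. The counter defined by this rule agrees with $A_{ij}$ on $\mathcal E$, so we may compute moments from the rule.

**Balance identity.** Let $X\succeq0$ satisfy $X\nabla f_{\mathcal I}=X\nabla f$ near $0$ for every $\mathcal I$ of size $s$. Under (12), the expected increment of $\frac12\tilde\theta^\top X\tilde\theta$ is
$$-\eta\,\mathbb E\,\theta^\top XH\theta+\frac{\eta^2}2\sum_jX_{jj}\mathbb E(S_j+c)^2+O(K^3\eta^{5/2}).$$
Its time average telescopes to $O(K^2\eta/T)=o(\eta^2)$. Hence
$$\langle\theta^\top XH\theta\rangle=\frac\eta2\sum_jX_{jj}\langle(S_j+c)^2\rangle+o(\eta). \tag{14}$$

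### E. Proof of Proposition IV.1

Suppose that $\|\tilde\theta_u\|\le\eta^{1/3}$ for all $u<t$. For these $u$,
$$\tilde\theta_{u+1}=(I-\eta H)\tilde\theta_u+\eta\xi_u+O(\eta^{5/3}).$$
Then (11) with $\tau=\eta$ gives $\|\tilde\theta_t\|=O(K\sqrt\eta)$. This proves (12) by induction.

Devices with the same sign of $b_{ij}$ share one counter $A$. Its mean is at most $1$, and as $t\to\infty$ its mean and variance tend to $1$ and $2$.

Because $\sum_ib_{ij}=0$, equation (13) gives $S_j=\frac{a_j}2(1+A)+o(1)$, where $A$ belongs to the sign class that transmits. Therefore
$$\langle(S_j+c)^2\rangle=(a_j+c)^2+a_j^2/2+o(1).$$
Also, $\mathbb E\|g_i\|_1\le\eta(\|b_i\|_1+o(1))$ uniformly in $t$ and in $c\le c_\star+1$. So some $c=c_\star+o(1)$ satisfies (3). Applying (14) with $X=H$ and with $X=I/2$ gives the two limits. ∎

### F. Steering by Nearly Uniform Selection

The balanced sign vectors span the zero-sum subspace of $\mathbb R^n$. We can therefore choose $b_i\in\{\pm1\}^d$ that sum to zero and span a space $\mathcal B$ of dimension $n-1$. Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $\mathcal B$.

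Under uniform selection, the covariance $\Sigma$ of $b_{\mathcal I}$ is invertible on $\mathcal B$. For a command $v\in\mathcal B$, select $\mathcal I$ with probability
$$\binom ns^{-1}\big(1+v^\top\Sigma^{-1}b_{\mathcal I}\big).$$
Then $\mathbb E_tb_{\mathcal I}=v$. Choose $v_0>0$ so that these probabilities are within a factor $1\pm\alpha$ of uniform whenever $\|v\|\le2v_0$. Any larger command is replaced by $0$.

Set $c=\beta^3/(s\gamma)$. We claim that (12) implies both (3) and
$$\langle(S_j+c)^2\rangle\le\beta^6\nu+o(1). \tag{15}$$

Fix $j$ and drop it from the counters. Let $\pi_i$ and $\pi_{il}$ be the conditional probabilities of selecting $i$, and of selecting both $i$ and $l$. For $i\ne l$ with $b_{ij}=b_{lj}$, the conditional drifts of $A_i$, $A_i^2$ and $A_iA_l$ are, respectively,
$$\tfrac{\pi_i}2(1-A_i),\qquad \tfrac{\pi_i}2(1+2A_i-A_i^2),$$
$$\tfrac12\big[\pi_iA_l+\pi_lA_i+\pi_{il}-(\pi_i+\pi_l-\pi_{il})A_iA_l\big].$$

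Put $r=s/n$ and $r'=(s-1)/(n-1)$. The probabilities $\pi_i$, $\pi_{il}$ and $\pi_i+\pi_l-\pi_{il}$ are within a factor $1\pm\alpha$ of $r$, $rr'$ and $r(2-r')$. Induction on $t$ gives
$$\mathbb EA_i\le\beta,\qquad \mathbb EA_i^2\le3\beta^2,\qquad \mathbb EA_iA_l\le\beta^2\frac{2+r'}{2-r'}\le\beta^2(1+2r').$$
There are $n(n/2-1)$ ordered pairs with equal signs. Hence (13) yields
$$\mathbb ES_j^2\le\frac{\beta^3}{2s^2}\Big[6s+\frac{s(s-1)}2(4+2r')\Big]+o(1)\le\beta^3\Big(1+\frac2s+\frac s{2n}\Big)+o(1).$$
Minkowski's inequality gives (15).

Finally, conditioning on $\mathcal I$ increases the mean of a nonnegative function of the past by at most a factor $\beta$. So $\mathbb E[\|g_i\|_1\mid\mathcal I]\le\eta d(\beta^2+o(1))$, which implies (3) for large $T$.

### G. Proof of Proposition IV.2

**Instance.** Extend the vectors $e_a$ to an orthonormal basis of $\mathbb R^d$ that includes further vectors $e_{ab}$, $a<b<n$. Write $z_a=e_a^\top\theta$ and $\omega_{ab}=e_{ab}^\top\theta$. Let $P$ project onto the remaining $d-N$ basis vectors.

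Let $H$ be diagonal in this basis, with its $N$ largest eigenvalues on the vectors $e_a$ and $e_{ab}$. Let $\psi$ be a smooth, compactly supported function equal to $1$ near $0$. For $\Lambda\ge1$, define
$$f=\sqrt{1+\theta^\top H\theta},\qquad f_i=f+\psi(\Lambda\theta)\Big[b_i^\top\theta+\Lambda\sum_{a<b}(b_i^\top e_a)z_b\omega_{ab}\Big].$$
The $f_i$ average to $f$ and satisfy Assumptions 1–3. Each perturbation has the form $\Lambda^{-1}F_i(\Lambda\theta)$ with $F_i$ fixed. Hence $G$, and with it the constants in (10), do not depend on $\Lambda$.

Near $0$, a command $v=\sum_av_ae_a$ produces
$$\mathbb E_t\nabla f_{\mathcal I}=\nabla f+v+\Lambda\sum_{a<b}v_a(z_be_{ab}+\omega_{ab}e_b).$$

**Policy.** Tildes denote coordinates of $\tilde\theta$. Fix $\epsilon>0$, and put $M=\lceil\epsilon/\sqrt\eta\rceil$ and $\ell=\eta v_0M$. A reference point in $\mathcal B$ starts at $0$ and moves by $\bar z_{t+1}=\bar z_t-\eta u_t$.

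Time is divided into cycles of $J=4M\binom{n-1}2$ rounds. At the start of a cycle, record $\varsigma_{ab}=\operatorname{sgn}\tilde\omega_{ab}$, with $\operatorname{sgn}0=1$. For each pair $a<b$ in turn, let $u_t$ take the four values
$$-\varsigma_{ab}v_0e_b,\qquad v_0e_a,\qquad \varsigma_{ab}v_0e_b,\qquad -v_0e_a$$
for $M$ rounds each. The reference traces one square of side $\ell$ per pair. Over a cycle, for each $a<b$,
$$\sum_t\eta\,u_{t,a}\bar z_{t,b}=\varsigma_{ab}\ell^2. \tag{16}$$
The command is $v_t=u_t+\hat z_t/\sqrt\eta$, where $\hat z=\tilde z-\bar z$ is the tracking error.

**Tracking.** Suppose that $\|\tilde\theta\|\le\eta^{1/3}$ and $\|\hat z\|\le\eta^{2/3}$ at all times before $t$. Then $v-u=O(\eta^{1/6})$, so no command has been replaced. With $+$ denoting the next round and $\lambda_{ab}$ the eigenvalue on $e_{ab}$,
$$\begin{aligned}
\hat z_a^+&=(1-\sqrt\eta)\hat z_a+\eta e_a^\top\xi+O(\eta^{4/3}),\\
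\tilde\omega_{ab}^+&=(1-\eta\lambda_{ab})\tilde\omega_{ab}-\eta\Lambda u_a\bar z_b+\eta e_{ab}^\top\xi+O(\eta^{5/3}),\\
P\tilde\theta^+&=(I-\eta H)P\tilde\theta+\eta P\xi+O(\eta^{5/3}).
\end{aligned} \tag{17}$$
Since $\bar z=O(\sqrt\eta)$, estimate (11) gives $\|\hat z_t\|=O(K\eta^{3/4})$ and $\|\tilde\theta_t\|=O(K\sqrt\eta)$. This closes the induction and proves (12). It also gives
$$\limsup\langle\|z\|^2\rangle/\eta\le2v_0^2\epsilon^2 .$$

**Bracket coordinates.** Fix a pair $a<b$. Let $w$ and $w'$ be the values of $\tilde\omega_{ab}/\sqrt\eta$ at the start and end of a cycle. Put $h=\eta J=\Theta(\sqrt\eta)$.

Within the cycle, (17) gives $\tilde\omega_{ab}/\sqrt\eta=w+O(K\eta^{1/4})$. Summing (17) and using (16), we obtain
$$w'=w+\Xi-h\big(\lambda_{ab}w+\mu\operatorname{sgn}w+o(1)\big),\qquad \mu=\frac{\Lambda v_0^2\epsilon}{4\binom{n-1}2}.$$
Here $\Xi=\sqrt\eta\sum e_{ab}^\top\xi$, summed over the cycle, has conditional mean zero. By (10), $\mathbb E\Xi^4\le C^2h^2$ with $C$ independent of $\Lambda$.

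Apply the inequality $|w+x|^3\le|w|^3+3w|w|x+3|w|x^2+|x|^3$ with $x=w'-w$. Since $w=O(K)$,
$$\mathbb E|w'|^3-\mathbb E|w|^3\le-\tfrac32h\mu\,\mathbb Ew^2+6Ch\sqrt{\mathbb Ew^2}+o(h).$$
Sum over the cycles, starting from $w=0$, and apply Jensen's inequality. The average of $\mathbb Ew^2$ is at most $(4C/\mu)^2+o(1)$. A final incomplete cycle is negligible, so
$$\limsup\langle\omega_{ab}^2\rangle/\eta\le(4C/\mu)^2 .$$

**Remaining coordinates.** Apply (14) and (15) with $X=PHP$, for which $\theta^\top XH\theta=\|HP\theta\|^2$. Combining the three groups of coordinates gives
$$\limsup\frac{\mathcal G_T}\eta\le\frac{\beta^6\nu}2\sum_{j>N}\lambda_j+\lambda_1^2\Big(2v_0^2\epsilon^2+\frac{16NC^2}{\mu^2}\Big).$$
Choose $\alpha$ small, then $\epsilon$ small, and finally $\Lambda$ large. ∎

### H. Proof of Proposition IV.3

**Instance.** Recall $k(x)=\operatorname{sech}(x/2)$, whose integral over $\mathbb R$ is $2\pi$. For two independent uniform points $x,x'$ of $[0,\ln\chi_0]$, we thus have $\mathbb Ek(x-x')<2\pi/\ln\chi_0$.

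On a sufficiently fine grid in this interval, the minimum of $\sum_{j,l}\pi_j\pi_lk(x_j-x_l)$ over probability vectors $\pi$ is therefore $1/\tau_0$, with $\tau_0>\ln\chi_0/(2\pi)$. Keep the $m_0$ points in the support of a minimizer. At these points, first-order optimality gives $\sum_lk(x_j-x_l)\pi_l=1/\tau_0$.

Put
$$w_j=\sqrt{\tau_0\pi_j},\qquad H_0=\operatorname{diag}(e^{x_j}),\qquad (Y_0)_{jl}=k(x_j-x_l)w_jw_l .$$
Then
$$Y_0w=w,\qquad \operatorname{tr}Y_0=\tau_0,\qquad H_0Y_0+Y_0H_0=2H_0^{1/2}ww^\top H_0^{1/2}.$$
By the Perron–Frobenius theorem, $I-Y_0$ is positive semidefinite with kernel $\mathbb Rw$.

Choose $n-1$ mutually orthogonal copies of $\mathbb R^{m_0}$ in $\mathbb R^d$, with $w$ parallel to $e_a$ in the $a$th copy. Set $(H,Y)=(H_0,Y_0)$ on each copy and $(H,Y)=(I,0)$ on the orthogonal complement.

Take $f$ and $\psi$ as in Appendix G, and let $f_i=f+\psi(\theta)b_i^\top\theta$. Then $\mathcal C=\mathcal B$ and $\chi\le\chi_0$.

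The matrix $X=\frac12(I-Y)$ is positive semidefinite with kernel $\mathcal B$. The subspace $\mathcal M=(H^{1/2}\mathcal B)^\perp$ is complementary to $\mathcal B$, and
$$y^\top XHy=\tfrac12y^\top Hy\qquad(y\in\mathcal M). \tag{18}$$

**Policy.** Let $\Pi$ project onto $\mathcal M$ along $\mathcal B$. Put $y=\Pi\tilde\theta$ and $\hat z=\tilde\theta-y$, and issue the command $v=\hat z/\sqrt\eta$.

While $\|\tilde\theta\|\le\eta^{1/3}$ and $\|\hat z\|\le\eta^{2/3}$, we have
$$\hat z^+=(1-\sqrt\eta)\hat z+\eta(I-\Pi)\xi+O(\eta^{4/3}),$$
$$y^+=(I-\eta\Pi H)y+\eta\Pi\xi+O(\eta^{5/3}).$$
Since $X\Pi=X$, identity (18) shows that $I-\eta\Pi H$ contracts the norm $\sqrt{y^\top Xy}$ on $\mathcal M$ by a factor $1-\Omega(\eta)$. As before, (11) and induction give (12) and $\|\hat z\|=O(K\eta^{3/4})$.

By (18), $f(\theta)-f(0)=\theta^\top XH\theta+o(\eta)$. Equations (14) and (15) then give
$$\limsup\frac{\mathcal L_T}\eta\le\frac{\beta^6\nu}4\big(d-(n-1)\tau_0\big).$$
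Because $\tau_0>\ln\chi_0/(2\pi)$, choosing $\alpha$ small completes the proof. ∎
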